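# A Short Proof of Asymptotic Linearity for Collaborative Targeted Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of van der Laan and Gruber (2009) states that a collaborative targeted maximum likelihood estimator is asymptotically linear even if both nuisance estimators have misspecified limits. It assumes an estimating equation that is unbiased at these limits and has an invertible derivative. It also assumes consistency, a Donsker condition, and conditions on the first and second order effects of estimating the nuisance parameters.

We prove the theorem in three short steps, under assumptions implied by the original ones. The one empirical process fact required is derived directly from the definition of a Donsker class, using the portmanteau theorem and Chebyshev's inequality. We need neither sample path properties of Gaussian processes nor a preliminary root-$n$ bound. The proof also avoids two steps of the original argument that can fail under its stated Donsker condition.

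## 1 Introduction

A flexible estimator of a distribution usually leaves too much bias in a smooth parameter computed from it. Targeted maximum likelihood estimation (TMLE; van der Laan and Rubin, 2006) addresses this by adjusting an estimator of the relevant part $Q_0$ of the distribution until the efficient influence curve equation is solved. The adjustment involves a second nuisance parameter $g_0$, typically a treatment or censoring mechanism. The collaborative TMLE (C-TMLE) of van der Laan and Gruber (2009), hereafter LG, selects the estimator of $g_0$ by how much it improves the fit of $Q_0$. It can then happen that neither estimator converges to the truth.

Two general theorems of LG support this procedure. Their Theorem 1 identifies pairs of limits at which the estimating equation remains unbiased. Their Theorem 4, the main result, gives asymptotic linearity at such a pair under consistency, invertibility, Donsker and remainder conditions.

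In this article we give a simpler proof of their Theorem 4, stated below as Theorem 2. We keep its full generality: the parameter is a vector, the estimating function may be nonlinear in it, and both nuisance limits may be wrong.

### Related literature

The closest general argument is the textbook analysis of Z-estimators in van der Vaart (1998, Theorems 5.21 and 5.31). Kennedy et al. (2021, Lemma 3) give a sample-splitting version. The argument applies an empirical process lemma once, establishes a root-$n$ rate, and substitutes that rate into a Taylor expansion. It is the shortest complete route known to us, and we take from it the idea of using a single empirical process term. Theorem 5.31 does not itself contain LG's theorem. It requires a Donsker class over a full neighborhood of the limits, and differentiability uniformly in the nuisance parameter.

Short arguments are also familiar for TMLEs analyzed through an expansion that is already linear in the estimation error, so that nothing has to be inverted. Andrews et al. (2026, Appendix A.5) give one for consistent nuisance estimators, quoting the empirical process lemma. Ju et al. (2018, Theorem 1) and de Aguas (2026, Theorem 2) treat real-valued collaborative estimators, and list negligibility of the empirical process term among their assumptions. For ways to control the bias caused by nuisance estimation, see van der Laan (2014), Díaz (2018) and Benkeser et al. (2019).

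Our devices have classical sources. Writing a differentiable map as a continuous slope times an increment is Carathéodory's formulation of the derivative (Kuhn, 1991; Acosta and Delgado, 1994). Covering a tight limit by finitely many balls is standard in weak convergence theory. Using Chebyshev's inequality to find a well-behaved second sample recalls the symmetrization of Vapnik and Chervonenkis (1971). The statement of our Lemma 1 is known (van der Vaart, 1998, Lemma 19.24). We have not seen the proof given here, although it may be folklore.

### 1.1 Simplifications relative to earlier proofs

1. **No Gaussian process theory.** The usual proof of the empirical process lemma characterizes weak convergence to a tight limit, deduces that the Brownian bridge has continuous paths, and applies the continuous mapping theorem (van der Vaart, 1998, Theorem 18.14, Lemmas 18.15 and 19.24). We replace this chain by a direct argument that never identifies the limit.
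2. **No rate step.** Both LG and the textbook argument must first show that the estimation error is $O_P(n^{-1/2})$. We obtain an exact linear equation for the error and solve it.
3. **No intermediate terms.** LG split the estimating equation into three terms and apply empirical process theory to each. We add their two remainders, which cancels the term linking them. The Donsker property is then needed only at the estimator itself.

### 1.2 Outline

Section 2 describes the estimator and proves the empirical process lemma. Section 3 records collaborative double robustness. Section 4 proves the main theorem and examines its assumptions, and Section 5 concludes. The main proof depends only on Section 2.2.

### 1.3 A running example

Let $O=(W,A,Y)$, with $A$ binary and $Y$ bounded. Put $\bar Q_0(A,W)=E_0(Y\mid A,W)$ and $g_0(a\mid W)=P_0(A=a\mid W)>0$. The additive treatment effect is $\psi_0=E_0\{\bar Q_0(1,W)-\bar Q_0(0,W)\}$. For bounded $\bar Q$, and $g$ bounded away from zero, its estimating function is

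$$
D^*(Q,g,\psi)=H_g(A,W)\{Y-\bar Q(A,W)\}+\bar Q(1,W)-\bar Q(0,W)-\psi,
$$

where $H_g(A,W)=(2A-1)/g(A\mid W)$. Conditioning on $W$ shows that its mean is $\psi_0-\psi+B(Q,g)$, with

$$
B(Q,g)=\sum_{a=0}^1(2a-1)\,E_0\left[\left\{\frac{g_0(a\mid W)}{g(a\mid W)}-1\right\}(\bar Q_0-\bar Q)(a,W)\right]. \tag{1}
$$

## 2 Collaborative estimators and the empirical process

### 2.1 The equation solved by the C-TMLE

Let $O_1,\dots,O_n$ be independent draws from $P_0$, with empirical distribution $P_n$. Write

$$
Pf=\int f\,dP,\qquad \|f\|^2=P_0|f|^2,\qquad \mathbb G_n=\sqrt n\,(P_n-P_0).
$$

The target is $\psi_0=\Psi(Q_0)\in\mathbb R^d$. The C-TMLE algorithm returns a pair $(Q_n^*,g_n)$ and the estimate $\psi_n=\Psi(Q_n^*)$, and these satisfy

$$
P_nD^*(Q_n^*,g_n,\psi_n)=0.
$$

Here $D^*$ is the efficient influence curve, written as an estimating function in $\psi$. No other feature of the algorithm will be used.

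### 2.2 The empirical process at an estimated function

A class $\mathcal F$ of square integrable functions is *$P_0$-Donsker* if $\mathbb G_n$ converges weakly to a tight Borel limit $\mathbb G$ in $\ell^\infty(\mathcal F)$, the bounded functions on $\mathcal F$ with the supremum norm. A vector-valued class is Donsker if each coordinate class is. Where measurability is in doubt, convergence in probability refers to outer probability, and $\Pr_*$ denotes inner probability.

We use one part of the portmanteau theorem (van der Vaart and Wellner, 1996, Theorem 1.3.4): weak convergence implies $\liminf_n\Pr_*(\mathbb G_n\in U)\ge\Pr(\mathbb G\in U)$ for every open set $U$.

**Lemma 1.** *Let $\mathcal F$ be $P_0$-Donsker and let $f$ be a fixed measurable function. Suppose that $f_n\in\mathcal F$ with probability tending to one and that $\|f_n-f\|\to0$ in probability. Then $\mathbb G_n(f_n-f)\to0$ in probability.*

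**Proof.** Fix $\epsilon\in(0,1)$. By tightness, finitely many open balls $B_1,\dots,B_k$ of diameter at most $\epsilon$ have a union $U$ with $\Pr(\mathbb G\in U)>1-\epsilon$. Discard the balls of probability zero, and choose $p\in(0,\epsilon)$ smaller than every remaining $\Pr(\mathbb G\in B_j)$. For large $n$, the portmanteau theorem gives

$$
\Pr\nolimits_*(\mathbb G_n\in U)>1-\epsilon,\qquad \Pr\nolimits_*(\mathbb G_n\in B_j)>p\quad\text{for all }j.
$$

Put $\delta=\epsilon\sqrt p$. By Chebyshev's inequality, $\Pr(|\mathbb G_nu|>\epsilon)\le p$ for every fixed $u$ with $\|u\|\le\delta$.

Let $h,h'\in\mathcal F$ satisfy $\|h-h'\|\le\delta$. Comparing the two bounds involving $p$, we see that each $B_j$ contains a realization $z$ of $\mathbb G_n$ with $|z(h)-z(h')|\le\epsilon$. Since $B_j$ has diameter at most $\epsilon$,

$$
|y(h)-y(h')|\le3\epsilon\quad\text{for all }y\in U\text{ and all }h,h'\in\mathcal F\text{ with }\|h-h'\|\le\delta. \tag{2}
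$$

This statement is deterministic, so it may be applied to random $y$ and $h$.

The assumptions on $f_n$ provide a fixed $h'\in\mathcal F$ with $\|h'-f\|\le\delta/2$. Outside an event of outer probability at most $\epsilon+p+o(1)$, we have

$$
\mathbb G_n\in U,\qquad |\mathbb G_n(h'-f)|\le\epsilon,\qquad f_n\in\mathcal F,\qquad \|f_n-h'\|\le\delta.
$$

Then (2) gives $|\mathbb G_n(f_n-f)|\le4\epsilon$. Since $p<\epsilon$ and $\epsilon$ is arbitrary, the lemma follows. □

## 3 Collaborative double robustness in censored data models

### 3.1 The general result

Suppose that $O$ is a function of full data $X$ and a censoring variable $C$, and that coarsening at random holds, so that $dP_0=Q_0g_0$. Let $D^*(Q,g)=D^*(Q,g,\Psi(Q))$. The following result is LG's Theorem 1, which rests on the augmented representation of estimating functions in van der Laan and Robins (2003). We include it because it supplies the unbiasedness assumption of the main theorem. The proof is LG's, condensed.

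**Theorem 1.** *Let $D_h(Q,g)$, $h\in\mathcal H$, be a family of functions of $O$, and let $\mathcal G(Q_0)$ be a set of censoring mechanisms. Assume:*

**Representation:** *There are mappings $h(\cdot,\cdot)$, $\Gamma$ and $Q'$ such that $D^*(Q,g)=D_{h(Q,g)}(Q,g)$ and, for every $h$,*

$$
D_h(Q,g)=D_{h,PCW}(g,\Gamma(Q))+D_{h,CAR}(g,Q'(Q,g)).
$$

**Linearity:** *For $q_1,q_2$ in the range of $Q'$,*

$$
D_{h,CAR}(g,q_1)-D_{h,CAR}(g,q_2)=D_{h,CAR}(g,q_1-q_2).
$$

**Robustness at $Q_0$:** *$P_0D_h(Q_0,g)=0$ for all $h\in\mathcal H$ and $g\in\mathcal G(Q_0)$.*

*Let $g\in\mathcal G(Q_0)$. Then $P_0D^*(Q_0,g)=0$. Moreover, if $\Gamma(Q)=\Gamma(Q_0)$, then*

$$
P_0D^*(Q,g)=P_0D_{h,CAR}(g,q), \tag{3}
$$

*where $h=h(Q,g)$ and $q=Q'(Q,g)-Q'(Q_0,g)$. In particular, $P_0D^*(Q,g)=0$ if $g$ is the conditional distribution of $C$ given a reduction of $X$ for which $D_{h,CAR}(g,q)$ has mean zero.*

**Proof.** The first claim is robustness at $Q_0$ with $h=h(Q_0,g)$. For the second, take $h=h(Q,g)$ and subtract the two representations. The PCW terms agree, so linearity gives $D^*(Q,g)-D_h(Q_0,g)=D_{h,CAR}(g,q)$. Taking means yields (3). □

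### 3.2 The treatment effect example

Suppose that both errors $(\bar Q_0-\bar Q)(a,W)$, $a=0,1$, depend on $W$ only through a reduction $V$, and let $g(a\mid W)=P_0(A=a\mid V)$. Then $E_0\{g_0(a\mid W)\mid V\}=g(a\mid W)$. Conditioning on $V$ in (1) gives $B(Q,g)=0$, although both $\bar Q$ and $g$ may be wrong. This is the collaborative statement in LG's Theorem 2.

## 4 Asymptotic linearity

From now on $D^*(Q,g,\psi)$ is any $\mathbb R^d$-valued function of $O$, and $Q_n^*,g_n$ are any estimators, with $\psi_n=\Psi(Q_n^*)$. Let $Q^*$ and $g^*$ denote their limits. (LG write $g_0$ for $g^*$.) Put

$$
D_n=D^*(Q_n^*,g_n,\psi_n),\qquad D_0=D^*(Q^*,g^*,\psi_0),\qquad M(Q,g,\psi)=P_0D^*(Q,g,\psi).
$$

The values of $M$ appearing below are taken to be finite. LG's two second order terms are

$$
\begin{aligned}
R_{n1}&=M(Q_n^*,g_n,\psi_n)-M(Q^*,g_n,\psi_n)-M(Q_n^*,g^*,\psi_0)+M(Q^*,g^*,\psi_0),\\
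R_{n2}&=M(Q^*,g_n,\psi_n)-M(Q^*,g^*,\psi_n)-M(Q^*,g_n,\psi_0)+M(Q^*,g^*,\psi_0).
\end{aligned}
$$

The assumptions below are those of LG's Theorem 4, with four relaxations:

- The estimating equation need only be solved approximately.
- Mean square convergence is required only for $D_n$. LG also require it at the six triples that mix estimates and limits.
- The Donsker class need only contain $D_n$. LG's class of functions $D^*(Q,g,\Psi(Q))$ does so, because $\psi_n=\Psi(Q_n^*)$.
- Only the sum $R_{n1}+R_{n2}$ must be negligible.

LG's consistency assumption names $\psi_0$ as the limit of $\psi_n$, and their Taylor expansion uses this convergence. We display it explicitly, and show in Section 4.2 that it cannot be omitted.

**Theorem 2.** *Assume:*

**(A1) Estimating equation:** $P_nD_n=o_P(n^{-1/2})$.

**(A2) Unbiasedness at the limit:** $P_0D_0=0$.

**(A3) Consistency:** *$\psi_n\to\psi_0$ and $\|D_n-D_0\|\to0$ in probability.*

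**(A4) Invertibility:** *The map $\psi\mapsto M(Q^*,g^*,\psi)$ is differentiable at $\psi_0$, with invertible derivative $-c_0$.*

**(A5) Donsker class:** *With probability tending to one, $D_n$ belongs to a fixed $P_0$-Donsker class.*

**(A6) First order nuisance terms:** *For some square integrable function $IC_g$ with mean zero,*

$$
M(Q_n^*,g^*,\psi_0)=o_P(n^{-1/2}),\qquad M(Q^*,g_n,\psi_0)=(P_n-P_0)IC_g+o_P(n^{-1/2}).
$$

**(A7) Second order terms:** $R_{n1}+R_{n2}=o_P(n^{-1/2})$.

*Then*

$$
\psi_n-\psi_0=(P_n-P_0)IC+o_P(n^{-1/2}),\qquad IC=c_0^{-1}(D_0+IC_g).
$$

*In particular, $\sqrt n(\psi_n-\psi_0)$ converges in distribution to $N(0,\,P_0\,IC\,IC^\top)$.*

**Proof.** *Step 1: apply the lemma.* By (A3) and (A5), $D_0$ is square integrable and Lemma 1 applies to each coordinate of $D_n$. Together with (A1), it gives

$$
-P_0D_n=(P_n-P_0)D_n-P_nD_n=(P_n-P_0)D_0+o_P(n^{-1/2}). \tag{4}
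$$

*Step 2: add the remainders.* In $R_{n1}+R_{n2}$ the term $M(Q^*,g_n,\psi_n)$ cancels, and $M(Q^*,g^*,\psi_0)=0$ by (A2). Rearranging the sum, and then using (4), (A6) and (A7), we get

$$
\begin{aligned}
-M(Q^*,g^*,\psi_n)&=-P_0D_n+M(Q_n^*,g^*,\psi_0)+M(Q^*,g_n,\psi_0)+R_{n1}+R_{n2}\\
&=(P_n-P_0)(D_0+IC_g)+o_P(n^{-1/2}).
\end{aligned} \tag{5}
$$

*Step 3: divide by the slope.* By (A2) and (A4), $-M(Q^*,g^*,\psi)=c_0(\psi-\psi_0)+r(\psi)$, where $r(\psi)=o(|\psi-\psi_0|)$. Define

$$
c_n=c_0+\frac{r(\psi_n)(\psi_n-\psi_0)^\top}{|\psi_n-\psi_0|^2},
$$

with $c_n=c_0$ if $\psi_n=\psi_0$. Then

$$
-M(Q^*,g^*,\psi_n)=c_n(\psi_n-\psi_0) \tag{6}
$$

holds exactly, and $c_n\to c_0$ in probability because $\psi_n\to\psi_0$. Thus $c_n$ is invertible with probability tending to one, and (5) and (6) give

$$
\sqrt n(\psi_n-\psi_0)=c_n^{-1}\{\mathbb G_n(D_0+IC_g)+o_P(1)\}.
$$

Both conclusions now follow from the central limit theorem and Slutsky's lemma. □

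If $M(Q^*,g^*,\psi)$ is affine in $\psi$, then $c_n=c_0$, and the convergence $\psi_n\to\psi_0$ need not be assumed. This is the case in the running example, where

$$
c_0=1,\qquad R_{n2}=0,\qquad R_{n1}=P_0(H_{g_n}-H_{g^*})(\bar Q^*-\bar Q_n^*).
$$

### 4.1 The exact condition on the nuisance estimators

Assumptions (A6) and (A7) matter only through the drift

$$
\Delta_n=M(Q_n^*,g_n,\psi_n)-M(Q^*,g^*,\psi_n).
$$

It is well known that an asymptotically linear drift suffices for asymptotic linearity (see, e.g., Díaz, 2018, Section 4). Our proof gives the converse as well.

**Corollary 1.** *Assume (A1)–(A5), and let $S$ be square integrable with mean zero. Then $\psi_n$ is asymptotically linear with influence curve $c_0^{-1}(D_0+S)$ if and only if $\Delta_n=(P_n-P_0)S+o_P(n^{-1/2})$.*

**Proof.** Equations (4) and (6) use only (A1)–(A5), and they give

$$
c_n(\psi_n-\psi_0)=\Delta_n-P_0D_n=(P_n-P_0)D_0+\Delta_n+o_P(n^{-1/2}).
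$$

Since $c_n\to c_0$ in probability and $c_0$ is invertible, either expansion implies the other. □

### 4.2 Two examples concerning the assumptions

In both examples $P_0$ is uniform on $[-1,1]$, $Q$ is real, $\Psi(Q)=Q$ and $\psi_0=0$. The sample mean is $\bar O_n$.

**The intermediate terms need not be negligible.** LG's proof applies the Donsker condition to $D^*(Q^*,g_n,\psi_n)$. Their class contains only functions of the form $D^*(Q,g,\Psi(Q))$, and this function need not be one of them. To see that this matters, let $g$ range over indicators of finite sets and put

$$
D^*(Q,g,\psi)(o)=o-\psi+(Q-\psi)g(o).
$$

Take $Q_n^*=\bar O_n$, $Q^*=0$ and $g^*=0$, and let $g_n$ be the indicator of $\{O_1,\dots,O_n\}$.

Each $g$ vanishes $P_0$-almost everywhere, so $M(Q,g,\psi)=-\psi$ and $\|D^*(Q,g,\psi)-D_0\|=|\psi|$. LG's class is $\{o\mapsto o-Q\}$, which is Donsker because $\mathbb G_n$ is constant on it. All their assumptions therefore hold, with $c_0=1$, $IC_g=0$ and $R_{n1}=R_{n2}=0$. However,

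$$
\begin{aligned}
(P_n-P_0)\{D^*(Q_n^*,g_n,\psi_n)-D^*(Q^*,g_n,\psi_n)\}&=\bar O_n,\\
(P_n-P_0)\{D^*(Q^*,g_n,\psi_n)-D^*(Q^*,g^*,\psi_n)\}&=-\bar O_n.
\end{aligned}
$$

Parts II and III of their proof treat these two quantities as $o_P(n^{-1/2})$, and neither is. The example is artificial, and the original argument can be repaired by letting $\psi$ vary freely in the Donsker class. Theorem 2 shows that this stronger assumption is unnecessary.

**Convergence of $\psi_n$ cannot be dropped.** Let $D^*(Q,g,\psi)(o)=o-\sin\psi$, with $Q_n^*=\pi-\arcsin\bar O_n$ and $Q^*=\pi$. Then $P_nD_n=0$ and $M(Q,g,\psi)=-\sin\psi$, and every mean square difference in LG's consistency assumption is $0$ or $\bar O_n^2$. Again $\mathbb G_n$ is constant on their class, $c_0=1$, $IC_g=0$ and $R_{n1}=R_{n2}=0$. Every assumption other than $\psi_n\to\psi_0$ holds, yet $\psi_n\to\pi$.

## 5 Discussion

The asymptotic linearity theorem reduces to one application of Lemma 1, one cancellation and one matrix inversion. Apart from elementary facts, the proof uses only the portmanteau theorem, Chebyshev's inequality, the central limit theorem and Slutsky's lemma.

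Like LG's theorem, Theorem 2 is conditional on its assumptions. It does not assert that a particular C-TMLE algorithm satisfies them. Corollary 1 locates the work that remains in an application: once (A1)–(A5) are verified, asymptotic linearity of the estimator is equivalent to asymptotic linearity of the drift.
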